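# Limits of MMD-based Fair PCA on Whitened Spherical Data: a Dimension Threshold and NP-Hardness

Claude

*Autonomous unpublished manuscript*

## Abstract

MMD-based fair PCA seeks an orthogonal projection from $\mathbb R^p$ to $\mathbb R^d$ under which the squared maximum mean discrepancy (MMD) between two groups is below a tolerance. We study how small a tolerance can be guaranteed when both groups are whitened and lie on a common sphere, and the RBF kernel has squared bandwidth proportional to $d$. A random projection achieves order $1/p$. In the worst case, the best projection improves on this by a power of $p$ if and only if $d$ is at most polylogarithmic in $p$. It improves by an unbounded factor if and only if $d=p^{o(1)}$. For fixed $d$, a deterministic algorithm attains $p^{-2+o(1)}$ with polynomially many real operations. Attaining $p^{-2-\epsilon}$ is NP-hard, even when an exactly fair projection exists. For $d=1$, we also match the groups to Wasserstein distance $O(\log^2p/p)$, which is optimal up to the logarithms.

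## 1 Introduction

Lee et al. (2022) call a projection fair when it gives two protected groups the same distribution. They measure violations by MMD and run a penalty method on the Stiefel manifold, aiming for squared MMD at most a chosen tolerance $\tau$. Their guarantees are local. Their supplement assumes that an exactly fair projection exists, and suggests that this is nearly true in high dimensions.

We ask 1) which tolerances can be met at all, and 2) which can be met efficiently when the feasibility assumption holds.

Some normalization is necessary. If two rotation-invariant groups have different distributions of norms, all projections are equally unfair. We therefore take all data points to have the same norm. Our lower bounds use groups that also have mean zero and identity covariance, so only higher moments distinguish them. Detecting such differences was the reason for introducing MMD into fair PCA.

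For data on a sphere, and squared bandwidth proportional to the target dimension $d$, we prove the following.

- **A threshold in the target dimension** (Section 3). For whitened groups, optimization beats the worst-case guarantee of a random projection by a power of $p$ exactly when $d\le(\log p)^{O(1)}$. For $d\ge\log^2p$, the gain is $L^{\Theta(L)}$ up to constant factors, where $L=\log p/\log d$.
- **A threshold in the tolerance** (Section 4). For whitened groups and fixed $d$, the tolerance $p^{-2+o(1)}$ can always be met efficiently. Meeting $p^{-2-\epsilon}$ is NP-hard even under the feasibility assumption.
- **A kernel-free guarantee** (Section 5). If both groups have bounded second-moment matrices, one efficiently computable direction makes both Gaussian up to Wasserstein error $O(\log^2p/p)$.

The algorithms all use one rounding procedure, described in Section 6. Proofs are in the appendices.

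## 2 Preliminaries

### 2.1 Notations

Let $1\le d<p$ and $St(p,d)=\{V\in\mathbb R^{p\times d}:V^\top V=I_d\}$. We write $|\cdot|$ for Euclidean and Frobenius norms, and $W_1$ for the Wasserstein distance. The groups $P_0,P_1$ are empirical distributions of finite multisets in $\mathbb R^p$. Their pooled covariance is $\Sigma$.

Our running times count real arithmetic operations, eigendecompositions, and evaluations of elementary functions and the normal distribution function as single steps. The hardness result is in the usual bit model.

### 2.2 MMD-based fair PCA

Define

$$\phi(z)=e^{-|z|^2/2}\Big(z^{\otimes j}/\sqrt{j!}\Big)_{j\ge0},\qquad\text{so that}\qquad\langle\phi(z),\phi(z')\rangle=e^{-|z-z'|^2/2}.$$

The constraint function of Lee et al. is the squared MMD for the RBF kernel of bandwidth $\sigma$:

$$h(V)=\Big\|\int\phi(V^\top x/\sigma)\,d(P_0-P_1)(x)\Big\|^2. \tag{1}$$

**Assumption 1.** $\sigma^2=\kappa d$ for a fixed $\kappa>0$.

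Projected whitened data have mean squared pairwise distance $2d$. Thus this is the scale of the median heuristic used by Lee et al., whenever the median distance is comparable to the root mean square distance. Constants $c,C>0$ depend only on $\kappa$ unless stated otherwise.

### 2.3 The attainable tolerance

**Definition 1.** For $\lambda\ge1$, a pair $(P_0,P_1)$ is **$\lambda$-normalized** if every data point satisfies $|x|^2=p$ and $\mathbb E_{P_s}xx^\top\preceq\lambda I$ for $s=0,1$. It is **whitened** if, in addition, both groups have mean zero and covariance $I$. Set

$$\tau^*(p,d)=\sup_{\text{whitened pairs}}\ \min_{V\in St(p,d)}h(V).$$

Any tolerance below $\tau^*$ is infeasible on some whitened pair, whatever algorithm is used. The natural baseline is a projection chosen without seeing the data.

**Proposition 1.** Let $V$ be uniform on $St(p,d)$. Every $\lambda$-normalized pair has $\mathbb E h(V)\le4\lambda/p$. Some whitened pair has $\mathbb E h(V)\ge c/p$.

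## 3 A threshold in the target dimension

### 3.1 Upper and lower bounds

For an integer $K\ge2$, put

$$m_K=\binom{d+K}{K},\qquad T_K=e^{\min(d,K)/2}\Big(1+\frac\kappa4\min(d,K)\Big)^{-K}.$$

**Theorem 1.** For every $\lambda$-normalized pair and every $K\ge2$, there is $V\in St(p,d)$ with

$$h(V)\le C\Big(\frac{\lambda^2m_K^2}{p^2}+\frac{\lambda T_K}{p}\Big),\qquad \operatorname{tr}(V^\top\Sigma V)\ge\frac dp\operatorname{tr}\Sigma-\frac{C\lambda m_K}{p}.$$

It can be found deterministically in time polynomial in $p$, $m_K$ and the number of data points.

The second inequality compares explained variance with that of a random projection, and does not claim optimality. On whitened pairs, all projections explain the same variance.

**Theorem 2.** There is $C_0=C_0(\kappa)\ge1$ with the following property. If $k\ge2$ is even and $(d/(C_0k))^{k/2}\ge p$, then some whitened pair satisfies

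$$h(V)\ge\frac{1}{C_0^k\,k!\,p}\qquad\text{for every }V\in St(p,d).$$

### 3.2 Comparison with a random projection

**Corollary 1.** The following hold as $p\to\infty$, with $\beta$ fixed.

(A) If $\beta\ge1$ and $d\le\log^\beta p$, then $\tau^*(p,d)\le p^{-1-\frac1{2\beta-1}+o(1)}$.

(B) If $\beta>1$ and $d\ge\log^\beta p$, then $\tau^*(p,d)\ge p^{-1-\frac2{\beta-1}-o(1)}$.

(C) If $d\ge\log^2p$ and $L=\log p/\log d$, then

$$\frac cp\,L^{-CL}\le\tau^*(p,d)\le\frac Cp\,L^{-cL}.$$

Consequently, $\tau^*\le p^{-1-\Omega(1)}$ if and only if $d\le(\log p)^{O(1)}$. Also, $\tau^*=o(1/p)$ if and only if $d=p^{o(1)}$.

For example, when $d\approx p^{0.01}$, even global optimization improves the worst-case guarantee of a random projection by only a constant factor.

## 4 Hardness under the feasibility assumption

For fixed $d$, Theorem 1 with $K=\lceil C\log p\rceil$ gives

$$h(V)=O\big((\log p)^{2d}/p^2\big) \tag{2}$$

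in polynomial time on every whitened pair. The exponent $2$ cannot be improved, even if an exactly fair projection is promised.

**Theorem 3.** Fix $d\ge1$.

(A) For every $\epsilon>0$, it is NP-hard to distinguish the following two cases for a whitened pair with rational coordinates:

- some $V\in St(p,d)$ has $h(V)=0$;
- every $V\in St(p,d)$ has $h(V)\ge p^{-2-\epsilon}$.

(B) There is $c=c(d,\kappa)>0$ such that $\tau^*(p,d)\ge c/p^2$ for all large $p$.

The function $h$ can be evaluated to any inverse-polynomial accuracy in polynomial time. Hence, unless P = NP, no polynomial-time method meets the tolerance $p^{-2-\epsilon}$ on all feasible instances. This covers every efficient initialization and penalty schedule for the algorithm of Lee et al.

## 5 A kernel-free guarantee in one dimension

An RBF kernel is insensitive to differences far below its bandwidth. Rounding at all scales in turn removes this limitation for $d=1$.

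**Theorem 4.** For every $\lambda$-normalized pair, a deterministic polynomial-time algorithm finds a unit vector $v$ such that the laws $Q_s$ of $\langle v,x\rangle$ under $P_s$ satisfy

$$W_1\big(Q_s,N(0,1)\big)\le\frac{C\lambda\log^2p}{p},\qquad s=0,1.$$

Here $C$ is an absolute constant.

The distance $W_1(Q_0,Q_1)$ equals the demographic parity gap of the classifier $\mathbf 1\{z>t\}$, integrated over $t$. Since $\phi$ is 1-Lipschitz, $W_1(Q_0,Q_1)\ge\sigma\sqrt{h(v)}$. Theorem 3(B) therefore shows that Theorem 4 is optimal for whitened pairs up to the factor $\log^2p$.

## 6 The rounding procedure

A Gaussian loading matrix treats all points of a sphere alike in expectation. We replace it by a single matrix while nearly preserving finitely many expectations.

For $f:\mathbb R^N\to\mathbb R^m$ and $A\succeq0$, write $F(a,A)=\mathbb E f(a+\xi)$, where $\xi\sim N(0,A)$.

> **Algorithm 1.** Input: $f$, a point $a_0$, a variance $t$ and a step size $\delta$.
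>
> 1. Set $a=a_0$ and $A=tI$.
> 2. While $A$ has more than $m$ eigenvalues that are at least $\delta^2$:
>    - choose a unit vector $v$ in the span of their eigenvectors with $D_aF(a,A)v=0$;
>    - set $a\leftarrow a+\delta v$ and $A\leftarrow A-\delta^2vv^\top$.
> 3. Return $(a,A)$.

The choice of $v$ cancels the first-order change in $F$. The decrease in covariance cancels the second-order change. Only about $m$ directions of variance remain at the end. Our statistics have second derivatives of order $1/p$, so discarding this variance costs order $tm/p$.

## 7 Related Work

### 7.1 Fair PCA

Olfat and Aswani (2019) match projected means and covariances. Kleindessner et al. (2023) give an efficient relaxation and observe that exact fairness can be infeasible; in their example, the groups have different norms. Lee, Cho, Yun and Yun (2023) prove statistical guarantees for removing directions associated with the first two moments. These works do not determine the attainable MMD tolerance.

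NP-hardness is known for a different notion of fair PCA, which balances the quality of approximation across groups (Tantipongpipat et al., 2019). It is also known for quadratic optimization on the Stiefel manifold (Lai, Lim and Tang, 2025; Shu, 2026). We know of no published hardness threshold for the tolerance.

### 7.2 Projections of high-dimensional distributions

Typical marginals of whitened data on a sphere are nearly Gaussian (Sudakov, 1978; Diaconis and Freedman, 1984). Meckes (2012) located the critical target dimension for the bounded-Lipschitz distance at order $\log p/\log\log p$. Her extremal example is the cross-polytope, which we also use in Theorem 2. Our estimate for it follows the tensor-power argument of Welch (1974).

In one dimension, the typical Kolmogorov error can be of order $p^{-1/2}$, up to logarithms (Bobkov, Chistyakov and Götze, 2023). Rates near $1/p$ are known under independence (Klartag and Sodin, 2011), a second-order correlation condition (Bobkov, Chistyakov and Götze, 2020), or log-concavity (Klartag, 2026). Theorem 4 needs none of these. In exchange, it requires equal norms, selects the direction, and uses $W_1$.

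### 7.3 Rounding by constrained walks

Moving in the kernel of the active constraints comes from discrepancy theory (Beck and Fiala, 1981; Lovett and Meka, 2015). Small orthogonal steps also appear in Subag (2021). The closest precedent we know for Algorithm 1 is Klartag (2018). He uses the localization of Eldan (2013) to decompose a Gaussian into low-rank Gaussians centered on a complex-analytic set.

## 8 Conclusion and Future Works

For whitened data on a sphere under Assumption 1, optimizing MMD gives a polynomial worst-case advantage over random projection exactly in polylogarithmic target dimension. In fixed dimension, the exponent $2$ marks the limit of both guaranteed feasibility and efficient computation.

The exponents in Corollary 1(A) and (B) do not match, so the exact exponent for $d=\log^\beta p$ remains open. We also do not know whether Theorem 4 holds in Kolmogorov distance.

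## A Lemmas

Let $U_s=X_s/\sqrt p$, where $X_s\sim P_s$, and let $\mu$ be the law of $U_0$ minus the law of $U_1$. Then $|U_s|=1$ and $\mathbb E U_sU_s^\top\preceq(\lambda/p)I$. Throughout, $Z$ is an independent standard normal variable.

**Lemma 1.** Let $f:\mathbb R^N\to\mathbb R^m$ be $C^3$. Suppose the third derivative of each coordinate along every unit vector is bounded by $M\ge1$. Let $t,\eta\in(0,1]$ and $\delta=\min\{\sqrt{t/N},\eta/(NM)\}$. Then Algorithm 1 stops within $Nt/\delta^2$ steps, and its output satisfies

$$A\succeq0,\qquad\operatorname{tr}A\le t(m+1),\qquad\|F(a,A)-F(a_0,tI)\|_\infty\le\eta.$$

*Proof.* The vector $v$ exists because we impose $m$ linear conditions on a space of dimension greater than $m$. Its choice ensures $A'=A-\delta^2vv^\top\succeq0$.

Fix a coordinate $j$ and set $\psi(x)=F_j(a+xv,A')$. The value before the step is $\mathbb E\psi(\delta Z)$, and the value after it is $\psi(\delta)$. We have $\mathbb E\psi'(\delta Z)=0$ and $|\psi'''|\le M$, so $|\psi'(0)|\le M\delta^2/2$. The quadratic terms cancel in Taylor's formula, which gives

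$$|\psi(\delta)-\mathbb E\psi(\delta Z)|\le\delta|\psi'(0)|+\tfrac16M\delta^3(1+\mathbb E|Z|^3)\le M\delta^3.$$

Each step lowers the trace by $\delta^2$. Hence there are at most $Nt/\delta^2$ steps, with total error at most $NM\delta\le\eta$. Finally, $A\preceq tI$, so the stopping rule gives $\operatorname{tr}A\le tm+N\delta^2\le t(m+1)$. ∎

**Lemma 2.** The numbers $I_j=\iint\langle u,u'\rangle^j\,d\mu(u)\,d\mu(u')$ satisfy $0\le I_j\le4\lambda/p$. Moreover, let $G$ be a standard Gaussian $p\times d$ matrix and let $g\sim N(0,I_d)$. Every Hilbert-valued $\psi$ with $\mathbb E\|\psi(g)\|^2<\infty$ satisfies

$$\mathbb E\Big\|\int\psi(G^\top u)\,d\mu(u)\Big\|^2\le\frac{4\lambda}p\,\mathbb E\|\psi(g)\|^2.$$

*Proof.* We have $I_j=\|\int u^{\otimes j}d\mu\|^2\ge0$ and $I_0=0$. The bound on $I_1$ follows from $|\mathbb E U_s|^2\le\lambda/p$. For $j\ge2$, use $|\langle u,u'\rangle|^j\le\langle u,u'\rangle^2$ in each of the four terms of $\mu\otimes\mu$.

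By the Hermite expansion,

$$\mathbb E\langle\psi(G^\top u),\psi(G^\top u')\rangle=\sum_jc_j\langle u,u'\rangle^j,$$

where $c_j\ge0$ and $\sum_jc_j=\mathbb E\|\psi(g)\|^2$. Integrate against $\mu\otimes\mu$. ∎

## B Proofs of the dimension threshold

### B.1 Proof of Theorem 1

For $a\in\mathbb R^{p\times d}$, let $\Phi(a)=\int\phi(a^\top u/\sigma)\,d\mu(u)$. Then $h(V)=\|\Phi(\sqrt pV)\|^2$. Also $\mathbb E\Phi(G)=0$, since $G^\top u$ has the same law for every unit $u$.

The $j$th derivative of $\phi$ along a unit vector has norm $\sqrt{(2j-1)!!}$. Thus $\Phi$ and its first three derivatives are bounded by $C$. Since $\mathbb E|b^\top U_s|^2\le\lambda|b|^2/p$, we also have

$$\|D\Phi[b]\|\le C\sqrt{\lambda/p}\,|b|,\qquad\|D^2\Phi[b,b]\|\le C\lambda|b|^2/p. \tag{3}$$

***The high-degree features.*** Split $\phi=\phi_{\le K}+\phi_{>K}$ by tensor degree, and split $\Phi$ accordingly. The first part takes values in a space of dimension $m_K$.

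Let $J$ be Poisson with random mean $|g|^2/\sigma^2$. Then $\mathbb E\|\phi_{>K}(g/\sigma)\|^2=\mathbb P(J>K)$. With $\ell=\min(d,K)$,

$$\mathbb E(1+\kappa\ell/4)^J=\big(1-\ell/(2d)\big)^{-d/2}\le e^{\ell/2}.$$

Markov's inequality gives $\mathbb P(J>K)\le T_K$. By Lemma 2,

$$\mathbb E\|\Phi_{>K}(G)\|^2\le4\lambda T_K/p. \tag{4}$$

***Rounding.*** Apply Lemma 1 with $a_0=0$, $t=1$ and $\eta=1/(p^2m_K)$. Take the coordinates of $f$ to be those of

$$\Phi_{\le K}(a),\qquad\|\Phi_{>K}(a)\|^2,\qquad a^\top a,\qquad\operatorname{tr}(a^\top\Sigma a).$$

There are $m_K+d(d+1)/2+2\le2m_K$ of them, so $\operatorname{tr}A\le3m_K$. Let $\xi\sim N(0,A)$. By (4) and Jensen's inequality,

$$\|\mathbb E\Phi(a+\xi)\|\le\sqrt{m_K}\,\eta+\sqrt{4\lambda T_K/p+\eta}.$$

By (3) and Taylor's formula, $\|\Phi(a)-\mathbb E\Phi(a+\xi)\|\le C\lambda m_K/p$.

***Orthonormalization.*** The matrix $a^\top a+\mathbb E\xi^\top\xi$ is entrywise within $\eta$ of $pI$. Therefore

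$$|a^\top a-pI|\le4m_K,\qquad a^\top a\preceq(p+d\eta)I.$$

Write $a=V(a^\top a)^{1/2}$ with $V\in St(p,d)$. Comparing singular values gives $|a-\sqrt pV|\le4m_K/\sqrt p$. By (3), replacing $a$ with $\sqrt pV$ changes $\Phi$ by at most $C\lambda m_K/p$. This proves the bound on $h(V)$.

Since $\Sigma\preceq\lambda I$,

$$d\operatorname{tr}\Sigma-3\lambda m_K-\eta\le\operatorname{tr}(a^\top\Sigma a)\le p\operatorname{tr}(V^\top\Sigma V)+\lambda d^2\eta.$$

This proves the variance bound.

***Running time.*** The entries of $D_aF$ are sums, over data points or pairs of data points, of Gaussian expectations in at most $2d$ variables. Completing the square reduces these to Gaussian moments $\mathbb E z^\alpha z'^{\alpha'}$ with multi-indices of degree at most $K+1$. The integration-by-parts recursion computes all these moments in time polynomial in $m_K$. ∎

### B.2 Proof of Theorem 2

Let $P_0$ be uniform on $\{\pm\sqrt p\,e_i\}_{i\le p}$. For now, let $P_1$ be uniform on the sphere of radius $\sqrt p$. Fix $V$ and set

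$$z_i=\sqrt p\,V^\top e_i/\sigma,\qquad Y=V^\top X_1/\sigma,\qquad w(z)=e^{-|z|^2/2}.$$

Then $p^{-1}\sum_i|z_i|^2=1/\kappa$. The vector $Y$ is rotation invariant, with

$$\mathbb E|Y|^{2j}=\sigma^{-2j}\prod_{i=0}^{j-1}\frac{p(d+2i)}{p+2i}. \tag{5}$$

In particular, $\mathbb E|Y|^2=1/\kappa$ and $\mathbb E|Y|^4\le3/\kappa^2$. The Paley–Zygmund inequality gives

$$\mathbb P\big(|Y|^2\ge1/(2\kappa)\big)\ge1/12. \tag{6}$$

Hence $\mathbb E w(Y)\le1-4c_1$ for some $c_1=c_1(\kappa)>0$. Call $i$ *moderate* if $c_1\le|z_i|^2\le1/(\kappa c_1)$.

***Case 1: fewer than $c_1p$ indices are moderate.*** By Markov's inequality, at least $(1-2c_1)p$ indices have $|z_i|^2<c_1$. Thus $p^{-1}\sum_iw(z_i)\ge1-3c_1$. The degree-zero term of (1) gives $h(V)\ge c_1^2$.

***Case 2: at least $c_1p$ indices are moderate.*** Set

$$B_0=p^{-1}\sum_iw(z_i)z_i^{\otimes k},\qquad B_1=\mathbb E\,w(Y)Y^{\otimes k}.$$

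As $k$ is even, all terms in the expansion of $\|B_0\|^2$ are nonnegative. Keeping the diagonal terms gives

$$\|B_0\|^2\ge p^{-2}\sum_iw(z_i)^2|z_i|^{2k}\ge c_2^k/p$$

for some $c_2=c_2(\kappa)>0$.

The hypothesis implies $k\le d$, so (5) gives $\mathbb E|Y|^k\le(3/\kappa)^{k/2}$. A coordinate of a uniform unit vector in $\mathbb R^d$ has $k$th moment at most $(k/d)^{k/2}$. With $Y'$ an independent copy of $Y$,

$$\|B_1\|^2\le\mathbb E\langle Y,Y'\rangle^k\le(3/\kappa)^k(k/d)^{k/2}\le\frac1p\Big(\frac3{\kappa\sqrt{C_0}}\Big)^k.$$

For large $C_0$, this is at most $c_2^k/(4p)$. The degree-$k$ term of (1) then gives

$$h(V)\ge\|B_0-B_1\|^2/k!\ge c_2^k/(4\,k!\,p).$$

After enlarging $C_0$, both cases give twice the claimed bound.

***A finite second group.*** An average of independent uniformly random rotations of $P_0$ has mean zero and covariance $I$. As the number of rotations grows, it converges almost surely to $P_1$ in $W_1$. Since $\phi$ is 1-Lipschitz, $\sqrt{h(V)}$ converges uniformly in $V$. A sufficiently large finite average completes the construction. ∎

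### B.3 Proof of Proposition 1

Let $S=p|V^\top e_1|^2/\sigma^2$. By rotation invariance,

$$\mathbb E h(V)=\iint\mathbb E e^{-S(1-\langle u,u'\rangle)}\,d\mu\,d\mu=\sum_j\mathbb E\Big[\frac{e^{-S}S^j}{j!}\Big]I_j.$$

The coefficients sum to one, so Lemma 2 gives the upper bound.

For the cross-polytope and the sphere, $I_4=1/p-3/(p(p+2))\ge1/(4p)$. A sufficiently fine approximation as in B.2 retains half of this value. The variable $S$ has the law of $|Y|^2$. By (6) and Markov's inequality, it lies in $[1/(2\kappa),24/\kappa]$ with probability at least $1/24$. So the coefficient of $I_4$ is at least $c$. ∎

### B.4 Proof of Corollary 1

(A) Put $\gamma=1/(2\beta-1)$ and $K_0=\lceil\gamma\log p/\log\log p\rceil$. If $d\ge K_0$, take $K=K_0$. Then

$$m_K\le(2ed/K)^K\le p^{\gamma(\beta-1)+o(1)},\qquad T_K\le(C/K)^K=p^{-\gamma+o(1)}.$$

Since $2\gamma(\beta-1)=1-\gamma$, Theorem 1 gives the claim.

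If $d<K_0$, take $K=\lceil C\log p\rceil$ with $C$ large enough that $T_K\le1/p$. Then $m_K\le(2eK/d)^d=p^{o(1)}$, because $d=o(\log p)$. Theorem 1 gives $p^{-2+o(1)}$.

(B) Let $k$ be the least even integer that is at least $2\log p/((\beta-1)\log\log p)$. For large $p$, we have $C_0k\le\log p$, so Theorem 2 applies. Moreover, $C_0^kk!=p^{2/(\beta-1)+o(1)}$.

(C) Here $1\le L\le\log p/(2\log\log p)$. For the lower bound, take $k=2\lceil2L\rceil\le6L$. For large $p$, we have $C_0k\le\sqrt d$, so $(d/(C_0k))^{k/2}\ge d^L=p$. Apply Theorem 2.

For the upper bound, Proposition 1 handles $L$ below any fixed constant. For larger $L$, take $K=\lfloor L/8\rfloor\le d$. Then $T_K\le(C/K)^K\le L^{-cL}$ and $m_K\le d^{2K}\le p^{1/4}$. Since $L^L\le\sqrt p$, Theorem 1 gives the claim.

The two equivalences follow directly from (A)–(C). ∎

## C Proof of Theorem 3

In this section, constants may also depend on $d$. We use two standard facts.

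- Deciding whether a 3-uniform hypergraph has a 2-coloring with no monochromatic edge is NP-complete (Lovász, 1973).
- A uniform sample space of size $q^{O(1)}$ carrying $q$ unbiased, 10-wise independent signs can be constructed in polynomial time (Alon, Babai and Itai, 1986).

### C.1 Construction

Take a 3-uniform hypergraph on $r$ vertices. Add isolated vertices so that $3$ divides $r+d+2$, and let $p\ge2(r+d+2)$. Divide the coordinates of $\mathbb R^p$ into:

- a reference coordinate $e_0$ and vertex coordinates $e_1,\dots,e_r$;
- $q=p-r-d-2$ noise coordinates;
- two slack coordinates;
- $d-1$ spare coordinates.

Let $\theta$ be supported on the noise coordinates, with 10-wise independent signs. Exactly $(r+d+2)/3$ fixed entries have magnitude $2/\sqrt p$, and the others have magnitude $1/\sqrt p$. Thus $|\theta|=1$.

Form a list of $N_0=O(r^3)$ items: each vertex vector $e_i$, the sum $e_i+e_j+e_l$ for each edge, and the random vector $\theta$. Let $y$ be a uniformly chosen item times an independent uniform sign. Let $y_0$ be uniform on $\{\pm e_0\}$.

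For $|y|^2\in\{1,3\}$ and $\ell\in\{7,11\}$, define the random unit vector

$$\Lambda_\ell(y)=(2y+w)/\ell.$$

Here $w$ is a fixed integer vector in the slack plane with $|w|^2=\ell^2-4|y|^2$, rotated by a uniformly random multiple of $90^\circ$. Such vectors exist because

$$45=6^2+3^2,\qquad37=6^2+1^2,\qquad117=9^2+6^2,\qquad109=10^2+3^2.$$

Let $\zeta$ take the values $(1,0)$, $(0,1)$ and $(-3/5,-4/5)$ in the slack plane, with probabilities $3/12$, $4/12$ and $5/12$. Writing $[\cdot]$ for a law, set

$$\nu_0=\tfrac12[\zeta]+\tfrac{49}{340}[\Lambda_7(y)]+\tfrac{121}{340}[\Lambda_{11}(y_0)],$$

$$\nu_1=\tfrac12[-\zeta]+\tfrac{49}{340}[\Lambda_7(y_0)]+\tfrac{121}{340}[\Lambda_{11}(y)].$$

Both laws have mean zero, and their second-moment matrices agree. Indeed, off the slack plane both matrices equal $\frac4{340}(\mathbb E yy^\top+e_0e_0^\top)$, and the cross blocks vanish. On the slack plane, each is $\frac12\mathbb E\zeta\zeta^\top$ plus a multiple of the identity. The multiples agree because both traces equal one.

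To whiten these laws, draw $u\sim\nu_0$ and complete it to an orthonormal basis by a Householder reflection. Let $\nu_\perp$ be the law of a uniformly chosen one of the other $p-1$ basis vectors, with a uniform sign. Define $P_s$ as the law of $\sqrt p\,u$ for

$$u\sim\tfrac1p\nu_s+\tfrac{p-1}p\nu_\perp.$$

Its second-moment matrix is $\mathbb E_{\nu_s}uu^\top+I-\mathbb E_{\nu_0}uu^\top=I$, so the pair is whitened. The probabilities have a common denominator of size $p^{O(1)}$, so both groups are multisets of polynomial size. If $p$ is a perfect square, their coordinates are rational and computable in polynomial time.

### C.2 Colorable hypergraphs

Let $\chi\in\{\pm1\}^r$ be a proper coloring. Define $a$ to have reference entry $1$, vertex entries $\chi_i$, and entry $\sqrt p$ at one noise coordinate where $|\theta_i|=1/\sqrt p$. All its other entries are zero.

Both $\langle a,y\rangle$ and $\langle a,y_0\rangle$ are uniform signs. Hence $\langle a,u\rangle$ has the same law under $\nu_0$ and $\nu_1$. Let the columns of $V$ be $a/|a|$ and the spare coordinate vectors. Then $h(V)=0$.

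### C.3 Non-colorable hypergraphs

Fix any $V$ and put $W=\sqrt pV$. Let $\omega$ be the image of $\nu_0-\nu_1$ under $u\mapsto W^\top u$. Its MMD norm is $D=p\sqrt{h(V)}$. We show that $D\ge cr^{-C}$.

Choose a unit $v\in\mathbb R^d$ such that $Wv$ vanishes on the $d-1$ spare coordinates. Since $|Wv|^2=p$, there is $\rho\ge1$ such that

$$a=Wv/\rho=(b,a_1,\dots,a_r,a_{\rm no},a_{\rm sl},0)$$

satisfies

$$b^2+\sum_ia_i^2+|a_{\rm no}|^2/p+|a_{\rm sl}|^2=1. \tag{7}$$

By 10-wise independence and Khintchine's inequality, $\langle a,u\rangle$ has tenth moment at most $C$ under both $\nu_0$ and $\nu_1$. Put

$$M_j=\int\langle a,u\rangle^j\,d(\nu_0-\nu_1),\qquad M=\max_{j\le8}|M_j|\le C.$$

***Small MMD forces small moment differences.*** The image of each $\nu_s$ is a mixture of $O(N_0)$ laws, each within mean squared distance $C$ of some center. Indeed, every item other than $\theta$ produces atoms, and $\mathbb E|W^\top\theta|^2\le4d$.

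Let $g$ be the density of $N(0,\sigma^2I_d/2)$. Then $\|\omega*g\|_2^2=(2\pi\sigma^2)^{-d/2}D^2$. Apply Cauchy–Schwarz on the union of the balls of radius $R$ around the centers, and Chebyshev's inequality outside it. This gives

$$\|\omega*g\|_1\le C\sqrt{N_0R^d}\,D+C/R^2.$$

Optimizing over $R$ bounds the left side by $C(\sqrt{N_0}D)^{4/(d+4)}$.

Let $\varphi(t)=\int e^{it\langle a,u\rangle}d(\nu_0-\nu_1)=\widehat\omega(tv/\rho)$. Since $\widehat g\ge c$ on the unit ball,

$$\eta:=\tfrac12\sup_{|t|\le1}|\varphi(t)|\le C(\sqrt{N_0}D)^{4/(d+4)}.$$

Also $\eta\le1$ and $|\varphi^{(9)}|\le C$. For $0<\delta\le1$, the degree-eight Taylor polynomial of $\varphi$ is therefore bounded by $C(\eta+\delta^9)$ on $[-\delta,\delta]$. Equivalence of norms on polynomials of degree eight gives $|M_j|\delta^j\le C(\eta+\delta^9)$. Taking $\delta=\eta^{1/9}$, or letting $\delta\to0$ if $\eta=0$, yields

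$$M\le C(\sqrt{N_0}D)^{4/(9(d+4))}. \tag{8}$$

***Odd moments control the slack coordinates.*** The lifted laws are symmetric, so $M_j=\mathbb E\langle a_{\rm sl},\zeta\rangle^j$ for odd $j$.

If $a_{\rm sl}\ne0$, the variable $\langle a_{\rm sl},\zeta\rangle$ is not symmetric, because no two disjoint nonempty subsets of $\{3,4,5\}$ have the same sum. Its law minus its reflected law is thus a nonzero signed measure with at most six atoms. Such a measure cannot annihilate all polynomials of degree at most five. Its moments of orders $0,1,2,4$ vanish, so $(M_3,M_5)\ne(0,0)$. Compactness of the circle and homogeneity give

$$|a_{\rm sl}|^5\le CM. \tag{9}$$

***Even moments encode the coloring.*** Let $Y=\langle a,y\rangle$. Setting $a_{\rm sl}$ to zero changes each $M_j$, $j\le8$, by at most $C|a_{\rm sl}|$. For even $j$, the resulting value is

$$\frac{2^j}{340}\,(7^{2-j}-11^{2-j})\,(\mathbb E Y^j-b^j).$$

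Using $j=4$ and $j=8$ together with (9), we obtain

$$\mathbb E(|Y|-|b|)^8\le\mathbb E(Y^4-b^4)^2=(\mathbb E Y^8-b^8)-2b^4(\mathbb E Y^4-b^4)\le CM^{1/5}.$$

Set $\gamma=(CN_0M^{1/5})^{1/8}$ with $C$ large. Each item has probability $1/N_0$. Therefore, for every vertex and every edge,

$$\big||a_i|-|b|\big|\le\gamma,\qquad\big||a_i+a_j+a_l|-|b|\big|\le\gamma.$$

The noise item gives $|a_{\rm no}|/\sqrt p\le(\mathbb E\langle a,\theta\rangle^2)^{1/2}\le|b|+\gamma$. Inequality (9) and $|a_{\rm sl}|\le1$ give $|a_{\rm sl}|\le\gamma$. Hence (7) implies

$$1\le(r+3)(|b|+\gamma)^2.$$

Color each vertex by the sign of $a_i$, with zero counted as positive. Some edge is monochromatic, and for it $3(|b|-\gamma)\le|b|+\gamma$. Thus $|b|\le2\gamma$ and $1\le9(r+3)\gamma^2$. It follows that $M\ge cr^{-C}$. By (8),

$$h(V)\ge c\,r^{-C}p^{-2}\qquad\text{for every }V.$$

For (A), choose a perfect square $p$, polynomial in $r$, with $p\ge2(r+d+2)$ and $p^\epsilon\ge r^C/c$. For (B), fix one non-colorable hypergraph and let $p$ grow. ∎

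## D Proof of Theorem 4

Constants here are absolute, and we may assume that $p$ is large. Put

$$R=2\sqrt{\log p},\qquad J=\lceil2\log_2p\rceil,\qquad t_j=2^{-j},\qquad\eta=p^{-4}.$$

For a function $\psi$ on $\mathbb R$, write $\psi_t(z)=\mathbb E\psi(z+\sqrt tZ)$. Let $w(z)=\mathbb E(|z+Z|-R)_+$. This function is convex, has bounded third derivative, and dominates $(|z|-R)_+$.

***The stages.*** Start with $a_0=0\in\mathbb R^p$. At stage $j=1,\dots,J$, put

$$t=t_j,\qquad l_0=\lceil4\log p/\sqrt t\rceil,\qquad\omega_l=\pi l/(2R).$$

Apply Lemma 1 from $(a_{j-1},tI)$ to the functions

$$\mathbb E\cos(\omega_l\langle a,U_s\rangle),\qquad\mathbb E\sin(\omega_l\langle a,U_s\rangle),\qquad\mathbb E w_t(\langle a,U_s\rangle),\qquad|a|^2,$$

for $1\le l\le l_0$ and $s=0,1$. Their number and third derivatives are polynomially bounded, and their Gaussian averages have closed forms. So each stage takes polynomial time. Its output $(a_j,A_j)$ satisfies

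$$\operatorname{tr}A_j\le C\sqrt{t_j}\log p. \tag{10}$$

Fix $s$, write $U=U_s$, and let $\pi_j$ be the law of $\langle a_j,U\rangle+\sqrt{t_j}Z$. Then $\pi_0=N(0,1)$. Since $|U|=1$ and $t_{j-1}=2t$,

$$\int\psi\,d\pi_{j-1}=\mathbb E\psi_t\big(\langle a_{j-1}+\sqrt tG,U\rangle\big),\qquad G\sim N(0,I_p). \tag{11}$$

***Periodic test functions.*** Let $\psi$ be 1-Lipschitz and $4R$-periodic. For $l\ne0$, the Fourier coefficient of $\psi_t$ at frequency $\omega_l$ has modulus at most $Re^{-t\omega_l^2/2}$. Since $t\ge p^{-2}/2$, the coefficients with $|l|>l_0$ have total modulus at most $C/p$. The other nonzero frequencies are preserved by the stage, with total error at most $CRl_0\eta\le C/p$.

Thus (11) is within $C/p$ of $\mathbb E\psi_t(\langle a_j+\xi,U\rangle)$, where $\xi\sim N(0,A_j)$. Now $|\psi_t''|\le t^{-1/2}$, so (10) gives

$$\Big|\mathbb E\psi_t(\langle a_j+\xi,U\rangle)-\int\psi\,d\pi_j\Big|\le\frac1{2\sqrt t}\cdot\frac\lambda p\operatorname{tr}A_j\le\frac{C\lambda\log p}p.$$

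This bound is the same at every scale. Summing over the stages,

$$\Big|\int\psi\,d(\pi_J-\pi_0)\Big|\le\frac{C\lambda\log^2p}p. \tag{12}$$

***General test functions.*** By Jensen's inequality, the constraint on $w_t$, and (11),

$$\int w\,d\pi_j\le\mathbb E w_t(\langle a_j+\xi,U\rangle)\le\int w\,d\pi_{j-1}+\eta.$$

Also $\int w\,d\pi_0=\mathbb E(\sqrt2|Z|-R)_+\le2/p$. Hence $\int w\,d\pi_J\le3/p$.

Let $T$ be the $4R$-periodic triangle wave that equals the identity on $[-R,R]$. For any 1-Lipschitz $\psi$, the function $\psi\circ T$ is periodic and 1-Lipschitz, and

$$|\psi(z)-\psi(T(z))|\le2(|z|-R)_+\le2w(z).$$

Together with (12), this gives $W_1(\pi_J,\pi_0)\le C\lambda\log^2p/p$. Removing the last Gaussian term $\sqrt{t_J}Z$ costs at most $1/p$.

***Normalization.*** The constraint on $|a|^2$ says that $|a_j|^2+\operatorname{tr}A_j$ is within $\eta$ of $|a_{j-1}|^2+pt_j$. Summing and using (10) gives $\big||a_J|^2-p\big|\le C\log p$.

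Set $v=a_J/|a_J|$. Then $|\sqrt p\,v-a_J|\le C\log p/\sqrt p$. Replacing $\langle a_J,U_s\rangle$ by $\langle\sqrt p\,v,U_s\rangle=\langle v,X_s\rangle$ therefore changes its law by at most $C\sqrt\lambda\log p/p$ in $W_1$. The vector $v$ does not depend on $s$, which completes the proof. ∎
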